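# Optimal Debiasing of Conditional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the dimension-free complexity of finding an $\varepsilon$-stationary point in nonconvex conditional stochastic optimization (CSO). He and Kasiviswanathan obtained $O(\varepsilon^{-3.5})$ when the outer gradient has four derivatives and the inner noise has four moments. We assume only bounded variance and an $\alpha$-Hölder outer Hessian, where $\alpha=0$ stands for a Lipschitz gradient alone. For every $\alpha\in[0,1]$ we show that the complexity is
$$\widetilde\Theta\big(\varepsilon^{-\max\{3,\ (4+\alpha)/(1+\alpha)\}}\big).$$
Thus the exponent $3$ is attainable exactly when $\alpha\ge 1/2$. For $\alpha>1/2$ our bound is $O(\varepsilon^{-3})$, with no logarithm. The algorithm combines a robust extrapolation operator with multilevel variance reduction. The lower bound holds for all randomized first-order algorithms, including those that store and reuse samples. Both bounds extend to the finite-sum variant of CSO.

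## 1 Introduction

This paper concerns the *conditional stochastic optimization* problem of Hu et al. [2020],
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\xi\big[f_\xi(\mu_\xi(x))\big],\qquad \mu_\xi(x)=\mathbb E_{\eta|\xi}[g_\eta(x;\xi)],\tag{CSO}$$
where $f_\xi:\mathbb R^p\to\mathbb R$ and $g_\eta(\cdot\,;\xi):\mathbb R^d\to\mathbb R^p$. The case in which $\xi$ is uniform on $\{1,\dots,n\}$ is known as *finite-sum coupled compositional optimization* (FCCO). Invariant learning, instrumental variable regression and meta-learning lead to problems of this form.

The gradient is $\nabla F(x)=\mathbb E_\xi[\nabla\mu_\xi(x)^\top\nabla f_\xi(\mu_\xi(x))]$. Replacing $\mu_\xi(x)$ by a sample mean biases it, because $\nabla f_\xi$ is nonlinear. Hu et al. [2020] control this bias with large inner batches, at a cost of $O(\varepsilon^{-6})$ samples, or $O(\varepsilon^{-5})$ with variance reduction. Multilevel Monte Carlo (MLMC) gives $\widetilde O(\varepsilon^{-4})$ [Hu et al., 2021], and $O(\varepsilon^{-4})$ with Hölder continuous Hessians [Şen et al., 2026].

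Faster rates have been obtained under stronger conditions. He and Kasiviswanathan [2023] reach $O(\varepsilon^{-3.5})$ by extrapolation. Hu et al. [2024] combine MLMC with SPIDER and report $\widetilde O(\varepsilon^{-3})$ under additional smoothness conditions. We therefore do not claim the exponent $3$ for very smooth problems as new. We ask how much regularity that exponent requires, and what the best exponent is when there is less.

**Our Contributions.** Table 1 summarizes the results.

**(a)** We construct an extrapolation operator whose nonlinear error, with $O(m)$ inner samples, is $O(m^{-(1+\alpha)/2})$ in $L^2$. It needs only two moments and is stable under changes of $x$.

**(b)** We give an algorithm with complexity $O(\varepsilon^{-3})$ for $\alpha>1/2$ and $O(\varepsilon^{-(4+\alpha)/(1+\alpha)})$ for $\alpha<1/2$ (Theorem 1). It beats $\varepsilon^{-4}$ for every $\alpha>0$ and $\varepsilon^{-3.5}$ for every $\alpha>1/5$. For FCCO the bounds do not depend on $n$, in contrast with the $O(n\varepsilon^{-3})$ bound of Jiang et al. [2026] for nonlinear $\nabla f_i$.

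**(c)** We prove that no dimension-free algorithm has a better exponent, for any $\alpha\in[0,1]$ (Theorem 2).

| Outer regularity | Earlier bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $\alpha=0$ | $\widetilde O(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$ | $\widetilde\Omega(\varepsilon^{-4})$ |
| $0<\alpha<1/2$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-\frac{4+\alpha}{1+\alpha}})$ | $\widetilde\Omega(\varepsilon^{-\frac{4+\alpha}{1+\alpha}})$ |
| $\alpha=1/2$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-3}\log^2\frac1\varepsilon)$ | $\widetilde\Omega(\varepsilon^{-3})$ |
| $1/2<\alpha\le1$ | $O(\varepsilon^{-4})$; with further conditions, $O(\varepsilon^{-3.5})$ and $\widetilde O(\varepsilon^{-3})$ | $O(\varepsilon^{-3})$ | $\widetilde\Omega(\varepsilon^{-3})$ |

*Table 1: Complexity of nonconvex CSO. The earlier bounds are those cited above, and their remaining hypotheses vary. Each $\widetilde\Omega$ hides one factor of $\log(1/\varepsilon)$.*

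Appendix A discusses further related work and the origins of our techniques.

**Notation.** Vectors carry the Euclidean norm, and derivatives the operator norm. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $[n]=\{1,\dots,n\}$, and abbreviate $g_\eta(x;\xi)$ to $g_\eta(x)$. Constants hidden in $\lesssim$, $O$ and $\Omega$ depend only on $\alpha$ and the parameter $\Lambda$ introduced below.

**Definition 1 (Algorithms and cost).** An algorithm is a randomized adaptive procedure that pays one unit for each of these operations:

- draw and store a sample $\xi$;
- draw and store a sample $\eta\sim\mathbb P(\cdot\,|\,\xi)$ for a stored $\xi$;
- evaluate $g_\eta(\cdot\,;\xi)$ and its Jacobian at any point, for a stored pair $(\xi,\eta)$;
- evaluate $f_\xi$ and its gradient at any point, for a stored $\xi$.

It *finds an $\varepsilon$-stationary point* if its output $\hat x$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$.

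## 2 Robust Extrapolation as a Tool for Bias Correction

We want to estimate $q(\mu)$ from noisy observations of $\mu$. Later, $q$ will be $\nabla f_\xi$. Fix $\Lambda>0$ and $\alpha\in[0,1]$. The proofs for this section are in Appendix B.

**Assumption 1 (Outer regularity).** For every $\xi$, the map $q=\nabla f_\xi$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. If $\alpha>0$, it is also differentiable, with $\|\nabla q(y)-\nabla q(y')\|\le\Lambda\|y-y'\|^\alpha$.

**Assumption 2 (Inner second moments).** Each $g_\eta$ is continuously differentiable. For all $x,x'$, conditionally on every $\xi$,
$$\|g_\eta(x)-\mu_\xi(x)\|_{L^2}\le\Lambda,\qquad \|\nabla g_\eta(x)\|_{L^2}\le\Lambda,\qquad \|\nabla g_\eta(x)-\nabla g_\eta(x')\|_{L^2}\le\Lambda\|x-x'\|.$$

The usual $L^2$ bound on the Taylor remainder of $q$ at a sample mean needs $2+2\alpha$ moments. To avoid this, we evaluate $q$ only near a robust center of three block means, and extrapolate from there to their average.

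**Definition 2 (Robust extrapolation operator).** Let $\delta>0$ and $y=(y_1,y_2,y_3)\in(\mathbb R^p)^3$, with average $\bar y$. For $\{i,j,k\}=\{1,2,3\}$ let $r_i=\delta+\|y_j-y_k\|$. Set
$$a=\frac{\sum_i r_iy_i}{\sum_i r_i},\qquad w=\frac{\sum_i r_i}{\delta},\qquad b=a+\frac{\bar y-a}{w},\qquad \mathcal R_\delta q(y)=q(a)+w\,[q(b)-q(a)].$$

The operator is linear in $q$, and $\mathcal R_\delta q(y)=q(\bar y)$ whenever $q$ is affine.

Fix $\xi$ and write $\mu=\mu_\xi$. Let $y_1(x),y_2(x),y_3(x)$ be the means of $g_\eta(x)$ over three independent blocks of $m$ inner samples. Define $Y_m(x)=\mathcal R_{m^{-1/2}}\,q(y(x))$. Let $q_z$ be the affine map $u\mapsto q(z)+\nabla q(z)(u-z)$ if $\alpha>0$, and the constant $q(z)$ if $\alpha=0$.

**Proposition 1 (Extrapolation guarantee).** Under Assumptions 1 and 2, conditionally on $\xi$,
$$\|Y_m(x)-q_{\mu(x)}(\bar y(x))\|_{L^2}\lesssim m^{-(1+\alpha)/2},\tag{1}$$
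$$\|Y_m(x')-Y_m(x)-q(\mu(x'))+q(\mu(x))\|_{L^2}\lesssim m^{-\alpha/2}\|x-x'\|.\tag{2}$$
In particular, $\|\mathbb E[Y_m(x)\,|\,\xi]-q(\mu(x))\|\lesssim m^{-(1+\alpha)/2}$.

## 3 Applying Robust Extrapolation in the CSO Problem

**Multilevel gradients.** For $\ell\ge0$ put $\delta_\ell=2^{-\ell/2}$. Draw $\xi$, three blocks of $2^\ell$ inner samples, and one further inner sample $\tilde\eta$. Let $D_0=Y_1$. For $\ell\ge1$ let
$$D_\ell=Y_{2^\ell}-\tfrac12\big(Y^+_{2^{\ell-1}}+Y^-_{2^{\ell-1}}\big),$$
where $Y^+$ uses the first half of each block and $Y^-$ uses the second half. Set
$$G_\ell(x)=\nabla g_{\tilde\eta}(x)^\top D_\ell(x).$$
Drawing $G_\ell$ and evaluating it at two points costs $O(2^\ell)$.

Each level has its own recursive momentum estimator. The ideal batch size at a high level can be smaller than one, and rounding it up would spoil the rate. We therefore use Poisson batch sizes.

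> **Algorithm 1.** Input: step size $\gamma$, horizon $T$, top level $L$, and parameters $\lambda_\ell\in(0,1]$, $b_\ell>0$. Start at $x^0=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Independently for each $\ell=0,\dots,L$, draw $N\sim\mathrm{Poisson}(b_\ell)$ and fresh copies $G^1_\ell,\dots,G^N_\ell$. Set
> $$v^t_\ell=(1-\lambda_\ell)v_\ell^{t-1}+\frac1{b_\ell}\sum_{j=1}^N\big[G^j_\ell(x^t)-(1-\lambda_\ell)G^j_\ell(x^{t-1})\big].$$
> At $t=0$, omit the terms indexed by $t-1$.
> 2. Set $v^t=\sum_\ell v_\ell^t$ and $x^{t+1}=x^t-\gamma v^t$.
>
> Output a uniformly random element of $x^0,\dots,x^{T-1}$.

**Assumption 3 (Initial gap).** $F(0)-\inf F\le\Lambda$.

Let $\mathcal P_\alpha(\Lambda)$ be the class of instances, in all dimensions $d$ and $p$, that satisfy Assumptions 1–3. The hypotheses of He and Kasiviswanathan [2023] place an instance in $\mathcal P_1(\Lambda)$ for a suitable $\Lambda$.

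**Theorem 1 (Convergence).** For $\varepsilon\in(0,1/2)$, Algorithm 1 with the parameters in (5) finds an $\varepsilon$-stationary point of every instance in $\mathcal P_\alpha(\Lambda)$. Its expected cost is
$$\begin{cases}O(\varepsilon^{-(4+\alpha)/(1+\alpha)}),&0\le\alpha<1/2,\\ O(\varepsilon^{-3}\log^2(1/\varepsilon)),&\alpha=1/2,\\ O(\varepsilon^{-3}),&1/2<\alpha\le1.\end{cases}$$

The proof is in Appendix C. The threshold arises as follows. Level $\ell$ has size $\delta_\ell^{1+\alpha}$, mean-square Lipschitz constant $\delta_\ell^\alpha$, and cost $\delta_\ell^{-2}$. The work of tracking it is proportional to the product $\delta_\ell^{2\alpha-1}$, which decays in $\ell$ exactly when $\alpha>1/2$.

## 4 Matching Lower Bounds for the CSO and FCCO Problems

**Theorem 2 (Lower bound).** Fix $\alpha\in[0,1]$ and $\Lambda>0$, and let $\varepsilon$ be sufficiently small. An algorithm that finds an $\varepsilon$-stationary point of every instance in $\mathcal P_\alpha(\Lambda)$ has worst-case expected cost at least

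**(a)** $\Omega\big(\varepsilon^{-(4+\alpha)/(1+\alpha)}/\log(1/\varepsilon)\big)$, and

**(b)** $\Omega\big(\varepsilon^{-3}/\log(1/\varepsilon)\big)$.

Part (a) already holds for FCCO instances with $n=O(\varepsilon^{-2})$, almost surely bounded inner noise, and every $g_\eta$ being $\Lambda$-Lipschitz and $\Lambda$-smooth.

Part (b) is a version, in our oracle model, of the bound of Arjevani et al. [2022]. The main point is part (a).

It is easy to make each $f_i$ uninformative until many inner samples have been drawn for $i$. However, an algorithm could pay this price for a few indices and then reuse them throughout its run. The next proposition rules this out.

**Proposition 2 (Half of the components do not suffice).** There are absolute constants $c_1,C>0$ with the following property. Fix integers $k,Q\ge1$ and let $n=2k$. There is $T\le Ck\log(2kQ)$, and for each $d$ there are random functions $h_0,\dots,h_n:\mathbb R^d\to\mathbb R$, such that $\Psi=h_0+\frac1n\sum_{i=1}^nh_i$ satisfies the following as $d\to\infty$.

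**(i)** With probability $1-o(1)$:

- $\Psi(0)-\inf\Psi\le2T$;
- $\nabla h_0$ is bounded by $5\sqrt T$ and is $C$-Lipschitz;
- for $i\ge1$, the function $h_i$ and its first three derivatives are bounded by $C$.

**(ii)** Fix $S\subset[n]$ with $|S|=k$. Any randomized algorithm making at most $Q$ value-and-gradient queries to the $h_i$ with $i\in S\cup\{0\}$ outputs a point with $\|\nabla\Psi(\hat x)\|\ge c_1$, with probability $1-o(1)$. The $o(1)$ is uniform over algorithms.

The function $\Psi$ is a chain of $k+1$ rounds. To pass a round, an algorithm must use directions revealed by some components, and those directions carry a faint trace of their origin. Repeated tensor squaring amplifies the trace. The chain then records an index that was used and disables it for all later rounds. After $k$ rounds no index of $S$ remains. The proofs are in Appendix D.

## 5 Applications

Suppose that Assumptions 2 and 3 hold. The logistic loss of invariant learning and the log-cosh loss of instrumental variable regression have $\alpha=1$. Theorem 1 gives $O(\varepsilon^{-3})$ for both, even if the inner noise has no moment beyond the second.

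The Huber loss has $\alpha=0$ and gets $O(\varepsilon^{-4})$. The losses $(1+|r|^s)^{1/s}$ with $2<s\le3$ have $\alpha=s-2$, and get $O(\varepsilon^{-3})$ once $s>5/2$. These are consequences of the theorem; we report no experiments.

## 6 Concluding Remarks

The exponent of nonconvex CSO falls continuously from $4$ to $3$ as $\alpha$ rises from $0$ to $1/2$, and then stays at $3$. The result has four limitations.

- The bounds differ by one logarithm for $\alpha\ne1/2$, and by three at $\alpha=1/2$.
- The hard instances have finite but very large dimension, which we do not quantify. Faster rates that depend on $d$ or $p$ are not excluded.
- Theorem 2(b), unlike Theorem 2(a), uses the mean-square form of Assumption 2.
- We have not optimized the dependence on $\Lambda$.

## A Missing Details from Section 1

### A.1 Other Related Work

**Bias correction.** Extrapolating $\nabla f_\xi$ is the idea of He and Kasiviswanathan [2023]. Our center $a$ is a regularized incenter of a triangle. It plays the role of the geometric median of means [Minsker, 2015], and it is Lipschitz in the data. The step from $a$ to $\bar y$ is a finite-difference form of the classical one-step correction in statistics.

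**Multilevel methods and variance reduction.** Antithetic level differences are standard [Giles, 2015]. Giorgi et al. [2018] and Goda and Kitade [2022] analyze them under Hölder conditions and higher moments. Combining MLMC with recursive variance reduction is due to Hu et al. [2024]. The recursion we run at each level is STORM [Cutkosky and Orabona, 2019].

**Lower bounds.** The lower bounds of Hu et al. [2020] concern an abstract oracle with prescribed bias, so they do not constrain the algorithms of Definition 1. We take gated chains, random embeddings and soft projections from Carmon et al. [2020], and the rare informative samples of Theorem 2(b) from Arjevani et al. [2022]. Identifying and disabling the samples an algorithm holds is the principle of dynamic traitor tracing and interactive fingerprinting [Fiat and Tassa, 2001; Steinke and Ullman, 2015]. Lemma 6 is modeled on the information recursion of Simchowitz et al. [2018] for spiked matrices.

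## B Missing Details from Section 2

**Lemma 1.** Let $q$ satisfy Assumption 1, let $z,h\in\mathbb R^p$, and put $W=\prod_{i=1}^3(1+\|y_i-z\|/\delta)$. Write $y+h$ for $(y_i+h)_i$. Then:

(a) $\|\mathcal R_\delta q(y)-q_z(\bar y)\|\le36\Lambda\delta^{1+\alpha}W$.

(b) $\|\mathcal R_\delta q(y+h)-\mathcal R_\delta q(y)-q(z+h)+q(z)\|\le96\Lambda\delta^\alpha W\|h\|$.

(c) As a function of $y_i$ alone, $\mathcal R_\delta q(y)$ is $(11\Lambda r_i/\delta)$-Lipschitz. Note that $r_i$ does not depend on $y_i$.

*Proof.* Let $P=\sum_ir_i$. The triangle inequality gives $2r_i\le P$. Hence $\|a-y_1\|\le2r_2r_3/P\le r_3$, and by symmetry
$$\|a-y_j\|\le r_i\qquad(i\ne j).\tag{3}$$
Both $a$ and $\bar y$ lie in the convex hull of the $y_i$, whose diameter is at most $P$. So $\|b-a\|\le\delta$.

For (a) and (b), order the points so that $\omega_i=1+\|y_i-z\|/\delta$ is nondecreasing in $i$. Then (3) gives
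$$\|a-z\|\le3\delta\omega_2,\qquad\|b-z\|\le4\delta\omega_2.$$
Also $w\le6\omega_3$.

(a) The function $u=q-q_z$ vanishes at $z$ and is $\Lambda(4\delta\omega_2)^\alpha$-Lipschitz on the ball of radius $4\delta\omega_2$ about $z$. Since $\mathcal R_\delta$ is exact on affine maps, the left side equals
$$\|\mathcal R_\delta u(y)\|\le\Lambda(4\delta\omega_2)^\alpha(3\delta\omega_2+6\delta\omega_3)\le36\Lambda\delta^{1+\alpha}\omega_2\omega_3.$$

(b) Let $u(v)=q(v+h)-q(v)-q(z+h)+q(z)$. Then $\|u(v)\|\le2\Lambda\|h\|\|v-z\|^\alpha$. For $\alpha=0$ this is the Lipschitz property. For $\alpha>0$ it follows by integrating $(\nabla q(v+sh)-\nabla q(z+sh))h$ over $s\in[0,1]$.

Translating $y$ translates $a$ and $b$ and leaves $w$ unchanged. So the left side equals
$$\|\mathcal R_\delta u(y)\|\le2w\cdot2\Lambda\|h\|(4\delta\omega_2)^\alpha\le96\Lambda\delta^\alpha\omega_2\omega_3\|h\|.$$

(c) Move $y_3$ along a segment at unit speed. All quantities are Lipschitz in time, so we may differentiate almost everywhere. We have $\dot r_3=0$ and $|\dot r_1|,|\dot r_2|\le1$, so $|\dot w|\le2/\delta$. Differentiating $\sum_ir_i(y_i-a)=0$ gives
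$$P\dot a=r_3\dot y_3+\dot r_1(y_1-a)+\dot r_2(y_2-a).$$
By (3), $w\|\dot a\|\le3r_3/\delta$. Differentiating $w(b-a)=\bar y-a$ gives
$$w\dot b=(w-1)\dot a+\dot y_3/3-\dot w(b-a),$$
so $w\|\dot b\|\le6r_3/\delta$. The speed of $\mathcal R_\delta q(y)$ is therefore at most $\Lambda(w\|\dot a\|+w\|\dot b\|+|\dot w|\delta)\le11\Lambda r_3/\delta$. ∎

**Proof of Proposition 1.** Take $\delta=m^{-1/2}$ and $z=\mu(x)$. The three blocks are independent and $\|y_i(x)-z\|_{L^2}\le\Lambda\delta$. Hence $\|W\|_{L^2}\le(1+\Lambda)^3$, and Lemma 1(a) gives (1). The bias bound follows because $\mathbb E\,q_z(\bar y(x))=q(z)$.

Integrating the Jacobian gives $\|g_\eta(x')-g_\eta(x)\|_{L^2}\le\Lambda\|x-x'\|$. With $h=\mu(x')-\mu(x)$, it follows that
$$\|h\|\le\Lambda\|x-x'\|,\qquad\|y_i(x')-y_i(x)-h\|_{L^2}\le\Lambda\delta\|x-x'\|.$$
First move from $y(x)$ to $y(x)+h$. By Lemma 1(b), this changes $\mathcal R_\delta q$ by $q(\mu(x'))-q(\mu(x))$, up to an $L^2$ error of $O(\delta^\alpha\|x-x'\|)$.

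Then replace $y_i(x)+h$ by $y_i(x')$, one block at a time. At each replacement, the constant in Lemma 1(c) depends only on the other two blocks. It is therefore independent of the displacement, and its $L^2$ norm is at most $11\Lambda(1+2\Lambda)$. Each replacement contributes $O(\delta\|x-x'\|)$ in $L^2$. Since $\delta\le\delta^\alpha$, this proves (2). ∎

## C Stationary Point Convergence Proofs from Section 3

Write $\bar G_\ell(x)=\mathbb E\,G_\ell(x)$.

**Lemma 2 (Bias and variance of the levels).** Under Assumptions 1 and 2,
$$\|G_\ell(x)\|_{L^2}\lesssim\delta_\ell^{1+\alpha},\qquad\|G_\ell(x)-G_\ell(x')\|_{L^2}\lesssim\delta_\ell^\alpha\|x-x'\|,\qquad\Big\|\sum_{\ell=0}^L\bar G_\ell(x)-\nabla F(x)\Big\|\lesssim\delta_L^{1+\alpha}.\tag{4}$$

*Proof.* Condition on $\xi$ and let $\ell\ge1$. Since $\bar y=(\bar y^++\bar y^-)/2$, the affine terms of (1) cancel in $D_\ell$. The terms $q(\mu(x'))-q(\mu(x))$ of (2) cancel as well. So $D_\ell$ satisfies the first two bounds in (4). For $\ell=0$ these terms do not cancel, but their $L^2$ norms are $O(1)$ and $O(\|x-x'\|)$, which suffices.

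The two bounds pass to $G_\ell$ by Assumption 2 and the conditional independence of $\tilde\eta$. Finally, the expectations telescope:
$$\sum_{\ell=0}^L\bar G_\ell(x)=\mathbb E_\xi\big[\nabla\mu_\xi(x)^\top\mathbb E[Y_{2^L}(x)\,|\,\xi]\big].$$
The third bound now follows from Proposition 1. ∎

**Proof of Theorem 1.** Let $\tau=c\varepsilon$ for a small constant $c\le1$, and let $\gamma$ be a small constant. Let $L$ be the largest integer with $\delta_L^{1+\alpha}\ge\tau$, so that $\delta_L^{1+\alpha}<2\tau$. Choose
$$Z=\sum_{\ell=0}^L\delta_\ell^{\alpha-1/2},\qquad\pi_\ell=\frac{\delta_\ell^{\alpha-1/2}}Z,\qquad\lambda_\ell=\frac\tau{\delta_\ell},\qquad b_\ell=\frac{\delta_\ell^{1+2\alpha}}{\tau\pi_\ell},\qquad T=\lceil\tau^{-2}\rceil.\tag{5}$$
Then $\lambda_\ell\le1$, $\sum_\ell\pi_\ell=1$ and $\lambda_\ell b_\ell=\delta_\ell^{2\alpha}/\pi_\ell$.

*Estimation error.* Let $e^t_\ell=v^t_\ell-\bar G_\ell(x^t)$ and $e^{-1}_\ell=0$. Then $e^t_\ell=(1-\lambda_\ell)e^{t-1}_\ell+\zeta^t_\ell$, where $\zeta_\ell^t$ is the normalized sum in step 1 minus its conditional mean given the past. The $\zeta^t_\ell$ are martingale differences and are conditionally independent across levels. They are therefore mutually orthogonal in $L^2$.

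A sum of $\mathrm{Poisson}(b)$ independent copies of a vector $Y$, divided by $b$, has mean $\mathbb EY$ and variance $\mathbb E\|Y\|^2/b$. For $t\ge1$ we apply this to
$$Y=\lambda_\ell G_\ell(x^t)+(1-\lambda_\ell)\big(G_\ell(x^t)-G_\ell(x^{t-1})\big),$$
and for $t=0$ to $Y=G_\ell(x^0)$. By (4) and (5),
$$\lambda_\ell^{-1}\mathbb E\|\zeta_\ell^0\|^2\lesssim\pi_\ell,\qquad\lambda_\ell^{-1}\mathbb E\|\zeta_\ell^t\|^2\lesssim\pi_\ell\big(\tau^2+\gamma^2\,\mathbb E\|v^{t-1}\|^2\big)\quad(t\ge1).$$
Orthogonality gives $\sum_{t<T}\mathbb E\|\sum_\ell e^t_\ell\|^2\le\sum_\ell\lambda_\ell^{-1}\sum_{t<T}\mathbb E\|\zeta^t_\ell\|^2$. Adding the bias from (4), we get a constant $C$ with
$$\sum_{t<T}\mathbb E\|v^t-\nabla F(x^t)\|^2\le C\Big(1+T\tau^2+\gamma^2\sum_{t<T}\mathbb E\|v^t\|^2\Big).\tag{6}$$

*Descent.* The gradient of $F$ is $L_F$-Lipschitz with $L_F=\Lambda^2+\Lambda^3$. For $\gamma\le1/(2L_F)$,
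$$F(x^{t+1})\le F(x^t)-\tfrac\gamma2\|\nabla F(x^t)\|^2-\tfrac\gamma4\|v^t\|^2+\tfrac\gamma2\|v^t-\nabla F(x^t)\|^2.$$
Require also $C\gamma^2\le1/2$. Summing and using (6),
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{2\Lambda}{\gamma T}+\frac CT+C\tau^2\lesssim\tau^2.$$
This is at most $\varepsilon^2$ when $c$ is small enough.

*Cost.* The expected cost is $O(T\sum_\ell b_\ell\delta_\ell^{-2})=O(\tau^{-3}Z^2)$. We have $Z=O(1)$ for $\alpha>1/2$, and $Z=L+1=O(\log(1/\varepsilon))$ for $\alpha=1/2$. For $\alpha<1/2$,
$$Z^2\lesssim\delta_L^{2\alpha-1}\le\tau^{-(1-2\alpha)/(1+\alpha)},$$
and $3+\frac{1-2\alpha}{1+\alpha}=\frac{4+\alpha}{1+\alpha}$. ∎

## D Lower Bound Proofs from Section 4

In D.1–D.3, fix $k$ and $Q$, and set
$$n=2k,\qquad M=2Q+2,\qquad J=\lceil\log_2(8nM^3)\rceil,\qquad\nu=2^J,\qquad T=(k+1)(J+1),\qquad R=3\sqrt T.$$
Throughout, $S$ is a subset of $[n]$ of size $k$. Tensor products carry the Euclidean (Frobenius) norm.

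### D.1 A Chain That Uses Up Components

The subspace $V_t^j$ below will contain everything that $j$ queries to the components in $S$ can reveal at position $t$ of the chain.

**Lemma 3.** There are finite-dimensional Euclidean spaces $E_0=\mathbb R,E_1,\dots,E_T$ and linear maps $A_{t,i}:E_{t-1}\otimes E_{t-1}\to E_t$ of norm at most $1$, for $t\in[T]$ and $i\in[n]$, with the following property. For every $S$ there are subspaces $V_t^0\subset V_t^1\subset\cdots\subset E_t$, with $V_0^j=\mathbb R$, such that:

(a) For $i\in S$, we have $A_{t,i}(V_{t-1}^j\otimes V_{t-1}^j)\subset V_t^{j+1}$ and $A_{t,i}^\top V_t^j\subset V_{t-1}^{j+1}\otimes V_{t-1}^{j+1}$.

(b) For $w\in V_{t-1}^Q\otimes V_{t-1}^Q$, we have $\|\frac1n\sum_{i=1}^nA_{t,i}w\|^2\ge\|w\|^2/8$.

(c) $V_T^j=\{0\}$ for all $j$.

*Proof.* **Traces.** Let $\mathcal U$ have an orthonormal basis consisting of $e_*$ and $e_{i,m}$, for $i\in[n]$ and $m\in\mathbb Z/M\mathbb Z$. For $I\subset[n]$ put
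$$u_{i,m}=(e_*+e_{i,m})/\sqrt2,\qquad\mathcal U^j(I)=\operatorname{span}\{u_{i,m}:i\in I,\ -j\le m\le j\}.$$
Let $\Sigma_i$ send each $e_{i,m}$ to $e_{i,m+1}$ and fix the other basis vectors. Set
$$B=(\mathrm{Id}+\Sigma_1\cdots\Sigma_n)/2,\qquad C_i=(\mathrm{Id}-\Sigma_i)/2.$$
The $C_i$ have orthogonal ranges and sum to $(\mathrm{Id}-\Sigma_1\cdots\Sigma_n)/2$. The parallelogram law therefore gives
$$B^\top B+\sum_iC_i^\top C_i=\mathrm{Id}.\tag{7}$$
The maps $B$, $C_i$ and their transposes send $\mathcal U^j(I)$ into $\mathcal U^{j+1}(I)$. Moreover, $C_i$ vanishes on $\mathcal U^j(I)$ when $i\notin I$.

Let $z=\sum a_{i,m}u_{i,m}\in\mathcal U^Q([n])$. Then $\|z\|^2=\frac12\big((\sum a_{i,m})^2+\|a\|^2\big)\le nM\|a\|^2$. Since $a_{i,Q+1}=0$, telescoping around each cycle and Cauchy–Schwarz give
$$\|a\|^2\le M^2\sum_{i,m}(a_{i,m}-a_{i,m-1})^2=8M^2\sum_i\|C_iz\|^2.$$
Together with (7), this yields
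$$\|Bz\|^2\le(1-1/\nu)\|z\|^2\qquad\text{for }z\in\mathcal U^Q([n]).\tag{8}$$

**Labels.** A *labeling* of a space $E$ is an orthogonal decomposition $E=\bigoplus_{I\subset[n]}E(I)$. A subspace has *depth $r$* if it is a sum of subspaces $V(I)\subset E(I)$ over the sets $I\subset S$ with $|I|=r$. Give all of $E_0$ the label $\emptyset$.

We describe a round of $J+1$ steps. It starts from a labeled space $E$ with increasing subspaces $V^j$ of depth $r\le k$, and ends at depth $r+1$. After $k+1$ rounds, (c) holds because $S$ has no subset of size $k+1$. The spaces, labelings and maps below do not depend on $S$.

**First step: attach a trace.** Label $\hat E=E\otimes E$ and $E'=\hat E\otimes\mathcal U$ by the first factor. Let $\hat V^j=V^j\otimes V^j$. In either space, let $\Pi_i$ be the orthogonal projection onto the labels that do not contain $i$. Define
$$A_iw=\Pi_iw\otimes u_{i,0}\in E',\qquad V'^j=\bigoplus_I\hat V^j(I)\otimes\mathcal U^j(S\setminus I).$$
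Property (a) follows from the definitions and from $A_i^\top(v\otimes z)=\langle z,u_{i,0}\rangle\Pi_iv$. For $w\in\hat V^Q$, the $e_*$-component of $\frac1n\sum_iA_iw$ is $2^{-1/2}(1-r/n)w$. Since $r\le n/2$, this gives (b).

**Next $J-1$ steps: amplify it.** Use identity maps into $E'^{\otimes2},E'^{\otimes4},\dots,E'^{\otimes\nu/2}$, with the corresponding tensor powers of $V'^j$ as subspaces. Properties (a) and (b) are immediate.

**Last step: record an index.** Let $B$ and $C_i$ act on $E'$ through the factor $\mathcal U$. They preserve labels, so (8) also holds on $V'^Q$. Let $E^+=E'^{\otimes\nu}\otimes\mathbb R^{[\nu]\times[n]}$, and let $o_{m,i}$ be the standard basis of the last factor. All $n$ maps of this step are equal to
$$Aw=\sum_{m=1}^\nu\sum_{i=1}^n\big[(B^{\otimes(m-1)}\otimes C_i\otimes\mathrm{Id}^{\otimes(\nu-m)})w\big]\otimes o_{m,i}.$$
In the summand indexed by $(m,i)$, give the label $I\cup\{i\}$ to the part whose $m$th factor has label $I$. Put
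$$V^{+,j}=\bigoplus_{m\in[\nu],\,i\in S}(V'^j)^{\otimes(m-1)}\otimes\Pi_iV'^j\otimes(V'^j)^{\otimes(\nu-m)}\otimes o_{m,i}.$$
This subspace has depth $r+1$.

The maps $B$, $C_i$ and their transposes send $V'^j$ into $V'^{j+1}$. In addition, $C_iV'^j\subset\Pi_iV'^{j+1}$, and $C_iV'^j=\{0\}$ for $i\notin S$. This proves (a).

By (7), the sum for $A^\top A$ telescopes to $\mathrm{Id}-(B^\top B)^{\otimes\nu}$. Hence $\|A\|\le1$. For $w\in(V'^Q)^{\otimes\nu}$, inequality (8) gives
$$\|Aw\|^2\ge\big(1-(1-1/\nu)^\nu\big)\|w\|^2\ge\|w\|^2/2.$$
This proves (b). ∎

### D.2 An Objective with No Reachable Stationary Point

For a subspace $V$, let $\mathrm{Sym}(V)\subset V\otimes V$ be the symmetric matrices with range in $V$, with the Frobenius norm. Put
$$\mathcal X=\bigoplus_{t=1}^T\mathrm{Sym}(E_t),\qquad\mathcal V^j=\bigoplus_{t=1}^T\mathrm{Sym}(V_t^j).$$
For $X=(X_1,\dots,X_T)\in\mathcal X$, set $X_0=1$, and let $X_t^+$ be the positive semidefinite part of $X_t$.

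Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Let $\varphi(v)=v$ for $v\le1/4$ and $\varphi(v)=\sqrt v-1/4$ otherwise. Define
$$H(X)=-\sum_{t=1}^T\varphi(\|X_t^+\|^2),\qquad\omega_t(X)=\|X_t\|^2+\sum_{1\le s<t}(\|X_s\|^2-1)^2,$$
$$K_i(X)=-\beta\sum_{t=1}^T\chi(\omega_t(X))\,(A_{t,i}X_{t-1})^\top X_t\,(A_{t,i}X_{t-1}).$$
The $t$th block of $\nabla H$ is $-2X_t^+$ if $\|X_t^+\|\le1/2$, and $-X_t^+/\|X_t^+\|$ otherwise. Thus $\|\nabla H\|\le\sqrt T$.

If $\omega_t\le1/4$, then $\|X_t\|^2\le1/4$ and $\|X_s\|^2\in[1/2,3/2]$ for $s<t$. So the closed sets $\{\omega_t\le1/4\}$ are disjoint. On such a set, $\|\nabla\omega_t\|^2\le24\omega_t\le6$, and the second and third derivatives of $\omega_t$ are block diagonal with bounded blocks. The cubic factor in $K_i$ comes from a trilinear form of norm at most $1$. We can therefore fix an absolute constant $\beta\in(0,1/2]$ such that $K_i$ and its first three derivatives are bounded by $1/20$. Put $c_0=\beta/10$.

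**Lemma 4.** For every $S$ and every $X\in\mathcal V^Q$,
$$\Big\|X+\nabla H(X)+\frac1n\sum_{i=1}^n\nabla K_i(X)\Big\|\ge c_0.$$

*Proof.* Suppose not. Then $\|X+\nabla H(X)\|\le1/10$. If $\|X_s^+\|\le1/2$, the $s$th block of $X+\nabla H(X)$ is $X_s-2X_s^+$, which has norm $\|X_s\|$. Otherwise the block is $X_s$ minus a unit vector, and has norm at least $|\|X_s\|-1|$. Hence
$$\sum_s\operatorname{dist}(\|X_s\|,\{0,1\})^2\le1/100.$$
Let $t\ge1$ be the first index with $\|X_t\|\le1/10$. It exists because $X_T=0$. Then $\|X_{t-1}\|\ge0.9$ and $\omega_t(X)\le2.1^2/100<1/8$. Near $X$ we thus have $\chi(\omega_t)=1$, and all other terms of $K_i$ vanish.

With $z_i=A_{t,i}X_{t-1}$, the $t$th block of the vector in the statement is
$$(X_t-2X_t^+)-\frac\beta n\sum_iz_iz_i^\top.$$
The first term is negative semidefinite. So the block is $\preceq-\beta\bar z\bar z^\top$, where $\bar z=\frac1n\sum_iz_i$. By Lemma 3(b), its norm is at least $\beta\|\bar z\|^2\ge0.81\beta/8>c_0$. This is a contradiction. ∎

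**Lemma 5 (Polynomial version).** There are polynomials $P_0,\dots,P_n$ on $\mathcal X$, independent of $S$, with the following properties. Write $\bar P=P_0+\frac1n\sum_{i\ge1}P_i$.

(a) For $\|X\|\le3R$, we have $\|\nabla P_0\|\le\sqrt T+1/10$ and $\|\nabla^2P_0\|\le12$. On the same ball, each $P_i$ with $i\ge1$ and its first three derivatives are bounded by $1/10$.

(b) For every $S$, every $j$ and every $i\in S\cup\{0\}$, we have $\nabla P_i(\mathcal V^j)\subset\mathcal V^{j+1}$.

(c) For every $S$ and every $X\in\mathcal V^Q$ with $\|X\|\le3R$, we have $\|X+\nabla\bar P(X)\|\ge c_0/2$.

*Proof.* For $i\ge1$, obtain $P_i$ from $K_i$ by replacing $\chi$ with a polynomial that is $C^3$-close to it on a large enough compact interval.

For $P_0$, choose polynomials $\psi$ and $\tilde\varphi$ with $\psi(0)=\psi'(0)=\tilde\varphi(0)=0$ and $\tilde\varphi'(0)=1$, as follows.

- On $[-3R,3R]$, $\psi''$ is $L^1$-close to $2\cdot\mathbf 1_{s>0}$, and $|\psi''|\le3$.
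- On $[-1,9R^2+1]$, $\tilde\varphi''$ is $L^1$-close to $\varphi''$, and $|\tilde\varphi''(v)|\le\max\{v,1/4\}^{-3/2}$.

To find them, smooth the single jump of each target and apply the Weierstrass theorem. The targets obey these bounds with room to spare. Set $P_0(X)=-\sum_t\tilde\varphi(\operatorname{tr}\psi(X_t))$.

As the approximations improve, $P_i\to K_i$ in $C^3$ and $P_0\to H$ in $C^1$ on the ball. This gives (c), by Lemma 4, and all of (a) except the Hessian bound.

In an eigenbasis of $X_t$, the Hessian of $\operatorname{tr}\psi(X_t)$ multiplies matrix entries by divided differences of $\psi'$. Its norm is thus at most $3$. The Hessian of $P_0$ is block diagonal. With $v=\|X_t^+\|^2$, its $t$th block has norm at most
$$3+4v\max\{v,1/4\}^{-3/2}+o(1)\le11+o(1).$$

For (b), let $X\in\mathcal V^j$. The blocks of $\nabla P_0(X)$ are multiples of $\psi'(X_t)$, which lies in $\mathrm{Sym}(V_t^j)$ because $\psi'(0)=0$. For $i\in S$, write $z=A_{t,i}X_{t-1}$. The vector $\nabla P_i(X)$ is a linear combination of terms of three kinds:

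- $X_s$, in block $s$;
- $zz^\top$, in block $t$;
- the symmetric part of $A_{t,i}^\top X_tz$, in block $t-1$, for $t\ge2$.

Since $X_tz\in V_t^j$, all of these lie in $\mathcal V^{j+1}$ by Lemma 3(a). ∎

### D.3 From Subspaces to Arbitrary Algorithms

An exact oracle could expose hidden directions through very small components of its answers. We mask these components with a Gaussian polynomial.

Let $D=\dim\mathcal X$, and let $\bar m$ bound the degrees of the $P_i$. Let $U\in\mathbb R^{d\times D}$ have independent $N(0,1/d)$ entries. Let $\mathsf Z_{i,m}\in(\mathbb R^d)^{\otimes m}$ be standard Gaussian tensors, independent of each other and of $U$. For $\kappa>0$ define
$$\hat P_i(x)=P_i(U^\top x)+\frac\kappa{\sqrt d}\sum_{m=0}^{\bar m}\langle\mathsf Z_{i,m},x^{\otimes m}\rangle.\tag{9}$$
All limits below are as $d\to\infty$ with everything else fixed. We use three standard facts.

- $U^\top U\to\mathrm{Id}$ in probability.
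- Every moment of $\|U\|$ stays bounded.
- With probability $1-o(1)$, each $\mathsf Z_{i,m}$ has norm at most $C_m\sqrt d$ as a multilinear form. This follows from a union bound over nets of the sphere.

**Lemma 6.** Fix $S$ and $\kappa>0$. Suppose an algorithm makes at most $Q$ value-and-gradient queries to the $\hat P_i$ with $i\in S\cup\{0\}$, and outputs $\hat x$ with $\|\hat x\|\le2R$. Then $\mathbb E\operatorname{dist}(U^\top\hat x,\mathcal V^Q)^2\to0$, uniformly over algorithms.

*Proof.* Condition on the internal randomness of the algorithm, and treat the output as query $Q+1$. By Gram–Schmidt, choose orthonormal vectors $v_1,\dots,v_{Q+1}$ such that query $t$ lies in $W_t=\operatorname{span}(v_1,\dots,v_t)$ and $v_t$ is determined by the earlier answers. Put $z_t=U^\top v_t$. It suffices to prove that
$$\mathbb E\operatorname{dist}(z_t,\mathcal V^{t-1})^2\to0\qquad(1\le t\le Q+1).\tag{10}$$
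For $t=1$ we have $\mathbb E\|z_1\|^2=D/d$. Assume (10) up to index $t$.

Let $\mathsf A_{i,m}$ be the symmetric coefficient tensors of $P_i$. Then $\hat P_i$ has coefficient tensors
$$\mathsf T_{i,m}=U^{\otimes m}\mathsf A_{i,m}+\kappa d^{-1/2}\mathsf Z_{i,m}.$$
After query $s$, reveal for every $i\in S\cup\{0\}$ and every $m$ the orthogonal projection of $\mathsf T_{i,m}$ onto
$$\mathcal W_{s,m}=\sum_{a=1}^mW_s^{\otimes(a-1)}\otimes\mathbb R^d\otimes W_s^{\otimes(m-a)},$$
where $\mathcal W_{s,0}=\mathbb R$. These projections determine all values and gradients at points of $W_s$.

Let $\Pi$ be the projection of $\mathcal X$ onto $\mathcal V^t$. Let $\mathbb P$ be the joint law of $U$ and the data revealed through query $t$. Let $\mathbb Q$ be the law produced by the same procedure when $U^{\otimes m}$ is replaced by $(U\Pi)^{\otimes m}$ in every $\mathsf T_{i,m}$.

Given $U$ and the past, each step reveals fresh isotropic Gaussian coordinates, on the orthogonal complement of the previously revealed subspace within $\mathcal W_{s,m}$. The chain rule for relative entropy therefore gives
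$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac d{2\kappa^2}\sum_{i,m}\mathbb E_{\mathbb P}\big\|\operatorname{proj}_{\mathcal W_{t,m}}\big(U^{\otimes m}\mathsf A_{i,m}-(U\Pi)^{\otimes m}\mathsf A_{i,m}\big)\big\|^2.$$
The terms with $m=0$ vanish. For $m\ge1$ the tensor inside is symmetric, so its squared projection is at most
$$m\sum_{s_1,\dots,s_{m-1}\le t}\big\|U\big[\mathsf A_{i,m}(z_{s_1},\dots,z_{s_{m-1}},\cdot)-\Pi\,\mathsf A_{i,m}(\Pi z_{s_1},\dots,\Pi z_{s_{m-1}},\cdot)\big]\big\|^2.\tag{11}$$

Separate the homogeneous parts in Lemma 5(b) and polarize. This shows that contracting $\mathsf A_{i,m}$ with $m-1$ vectors of $\mathcal V^{t-1}$ gives a vector of $\mathcal V^t$. So the bracket in (11) vanishes when each $z_s$ is replaced by its projection onto $\mathcal V^{t-1}$.

Let $\Delta=\max_{s\le t}\operatorname{dist}(z_s,\mathcal V^{t-1})$, so that $\Delta\le\|U\|$. By multilinearity, (11) is at most $C'\|U\|^{2m-2}\Delta^2\le C'\|U\|^{2m-1}\Delta$, with $C'$ independent of $d$. By Cauchy–Schwarz and the induction hypothesis, $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(d)$.

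Under $\mathbb Q$, the vector $v_{t+1}$ is independent of $U(\mathrm{Id}-\Pi)$. Hence $Y=d\cdot\operatorname{dist}(z_{t+1},\mathcal V^t)^2$ is chi-squared under $\mathbb Q$, with at most $D$ degrees of freedom. The Donsker–Varadhan inequality gives
$$\tfrac14\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{Y/4}\le o(d)+\tfrac D2\log2.$$
Dividing by $d$ proves (10) for $t+1$. None of the bounds depends on the algorithm. ∎

**Proof of Proposition 2.** Choose $\kappa>0$, independent of $d$, so small that the following holds with probability $1-o(1)$. On $\|x\|\le2R$, the noise terms in (9) and their first three derivatives are bounded by $c_0/20$.

Fix a smooth $\sigma$ with $\sigma(s)=s$ for $s\le1$, with $0\le\sigma'\le1$, and with $\sigma$ constant on $[2,\infty)$. Let $\rho(x)=R\,\sigma(\|x\|/R)\,x/\|x\|$. This map is the identity on $\|x\|\le R$, is $1$-Lipschitz, and satisfies $\|\rho(x)\|\le2R$. Its second and third derivatives are bounded by an absolute constant times $1/R$.

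Let $\Gamma(x)=\|x\|^2/2$ for $\|x\|\le R$, and $\Gamma(x)=R\|x\|-R^2/2$ otherwise. Define
$$h_0=\Gamma+\hat P_0\circ\rho,\qquad h_i=\hat P_i\circ\rho\quad(i\ge1).$$

(i) The derivative bounds follow from Lemma 5(a) and the chain rule. For the Lipschitz constant of $\nabla h_0$, the factor $\|\nabla\hat P_0\|=O(\sqrt T)$ is offset by the $O(1/R)$ bound on the second derivative of $\rho$. With probability $1-o(1)$, the function $\Psi-\Gamma$ is $2\sqrt T$-Lipschitz. In that case
$$\Psi(x)-\Psi(0)\ge\Gamma(x)-2\sqrt T\|x\|\ge-2T.$$

(ii) On the same event, $\|\nabla\Psi(x)\|\ge R-2\sqrt T\ge1$ whenever $\|x\|\ge R$. A query to $h_i$ at $x$ can be answered by one query to $\hat P_i$ at $\rho(x)$. So Lemma 6 applies, with output $\rho(\hat x)$.

Suppose $\|\hat x\|<R$ and put $X=U^\top\hat x$. Then
$$U^\top\nabla\Psi(\hat x)=X+U^\top U\,\nabla\bar P(X)+U^\top e,\qquad\|e\|\le c_0/10.$$
Now use Lemma 6, Lemma 5(c), the limit $U^\top U\to\mathrm{Id}$, and the uniform continuity of $\nabla\bar P$ on the ball. They give $\|\nabla\Psi(\hat x)\|\ge c_0/4$ outside an event of probability $o(1)$. Take $c_1=c_0/4$. ∎

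### D.4 Proof of Theorem 2

It suffices to build instances in $\mathcal P_\alpha(\Lambda_0)$ for one absolute constant $\Lambda_0$. Indeed, let $s=\min\{1,\Lambda/\Lambda_0\}$. Replacing $g$ by $sg$ and $f$ by $s^4f(\cdot/s)$ gives an instance in $\mathcal P_\alpha(\Lambda)$ with objective $s^4F$.

Put $\tau=3\varepsilon/c_1$. For each part we choose a budget $Q$ and prove the following claim.

> Every algorithm that always uses at most $Q$ operations has an instance in the class on which $\|\nabla F(\hat x)\|\ge3\varepsilon$ with probability at least $3/4$.

The claim implies the theorem. Take an algorithm whose expected cost is at most $Q/4$ on the class, and stop it after $Q$ operations. By Markov's inequality, this changes its output with probability at most $1/4$. So on some instance the original algorithm has $\mathbb E\|\nabla F(\hat x)\|^2\ge9\varepsilon^2/2>\varepsilon^2$.

**Part (a): the instance.** Set
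$$\delta=\tau^{1/(1+\alpha)},\qquad k=\Big\lfloor\frac1{\tau\delta\log(1/\tau)}\Big\rfloor,\qquad Q=\Big\lfloor\frac k{16\delta^2}\Big\rfloor.$$
Then $Q=\Omega(\varepsilon^{-(4+\alpha)/(1+\alpha)}/\log(1/\varepsilon))$. Take $h_0,\dots,h_n$ from Proposition 2, so that $T=O(1/(\tau\delta))$.

Independently draw uniform vectors $\theta_1,\dots,\theta_n\in\{\pm1\}^d$. Let $\xi$ be uniform on $[n]$. Given $\xi=i$, let $\eta\in\{\pm1\}^d$ have independent coordinates and mean $\delta\theta_i$. Define
$$g_\eta(x)=\big(\tau\delta\,h_0(x/\delta),\ x,\ \eta/\sqrt d\big),$$
$$f_i(a,x,y)=a+\tau\delta\,\chi\big(\|y/\delta-\theta_i/\sqrt d\|^2\big)\,h_i(x/\delta).$$
Then $F(x)=\tau\delta\,\Psi(x/\delta)$ and $\nabla F(x)=\tau\nabla\Psi(x/\delta)$.

We check the assumptions on the event in Proposition 2(i), using $\tau\le\delta$.

- The initial gap is at most $2\tau\delta T=O(1)$.
- The inner noise has norm at most $2$. Each $g_\eta$ has Lipschitz constant at most $1+5\tau\sqrt T=O(1)$ and smoothness constant $O(\tau/\delta)=O(1)$.
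- For $j=1,2,3$, the $j$th derivative of $f_i-a$ is $O(\tau\delta^{1-j})$. So $\nabla f_i$ is bounded and Lipschitz. At two points a distance $u$ apart, the Hessians differ by at most
$$O(\tau/\delta)\min\{1,u/\delta\}\le O(\tau\delta^{-1-\alpha})\,u^\alpha=O(u^\alpha).$$

**Part (a): few components are visible.** Let $m_0=\lfloor\delta^{-2}/16\rfloor$. Call $i$ *open* once more than $m_0$ inner samples have been drawn, in total, for outer samples equal to $i$. At most $k$ indices ever become open.

Call a query to $f_i$ a *hit* if $\|y/\delta-\theta_i/\sqrt d\|<1/2$. Any other query receives the same answer as it would from the function $(a,x,y)\mapsto a$.

Fix $i$, and condition on all randomness except $\theta_i$ and the sequence of inner samples for $i$. Consider the modified run in which $f_i$ is replaced by $(a,x,y)\mapsto a$, and which stops just before $i$ opens. It agrees with the true run until the first hit on $f_i$ or the opening of $i$. Its queries are functions of the first $m_0$ inner samples for $i$.

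A hit requires the signs of $y$ to differ from $\theta_i$ in fewer than $d/4$ coordinates. If those $m_0$ samples were uniform and independent of $\theta_i$, Hoeffding's inequality would bound the probability of a hit by $Qe^{-d/8}$. The likelihood ratio of the true law to this reference law has second moment
$$(1+\delta^2)^{dm_0}\le e^{d/16}.$$
By Cauchy–Schwarz, the probability of a hit on $f_i$ before $i$ opens is at most $\sqrt Q\,e^{-d/32}$. By a union bound, with probability $1-o(1)$ no index is hit before it opens.

**Part (a): conclusion.** For each $S$ of size $k$, consider the run with the same randomness in which every $f_i$ with $i\notin S$ is replaced by $(a,x,y)\mapsto a$. This run can be simulated with at most $Q$ queries to the $h_i$ with $i\in S\cup\{0\}$, treating the $\theta_i$ and all samples as internal randomness.

The number of sets $S$ does not depend on $d$. By Proposition 2(ii) and a union bound, with probability $1-o(1)$ all of these runs end with $\|\nabla F(\hat x)\|\ge\tau c_1=3\varepsilon$. If no index is hit before it opens, the true run coincides with the run for any $S$ that contains the open indices.

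Thus, with probability $1-o(1)$, the instance lies in the class and $\|\nabla F(\hat x)\|\ge3\varepsilon$. Taking $d$ large and averaging over the instance proves the claim.

**Part (b).** Set $k=\lfloor1/(\tau\log(1/\tau))\rfloor$ and $Q=\lfloor k/(10\tau^2)\rfloor$. Then $Q=\Omega(\varepsilon^{-3}/\log(1/\varepsilon))$, and Proposition 2 gives $T=O(1/\tau)$.

Use a single outer value, $p=1$ and $f(a)=a$. Let $\eta$ equal each $i\in[n]$ with probability $\tau^2/n$, and let $\eta=0$ otherwise. Put
$$g_\eta=\tau h_0+\tau^{-1}\mathbf 1\{\eta\ne0\}\,h_\eta.$$
Then $F=\tau\Psi$. The factor $\tau^{-1}\mathbf 1\{\eta\ne0\}$ has $L^2$ norm $1$, and $\tau T=O(1)$. So Proposition 2(i) gives Assumptions 1–3 with absolute constants.

By Markov's inequality, with probability at least $9/10$ the first $Q$ inner samples contain at most $k$ nonzero values. On that event, the run coincides for some $S$ with the run in which $h_i$ is replaced by $0$ for all $i\in[n]\setminus S$. The union bound from part (a) now gives $\|\nabla F(\hat x)\|\ge3\varepsilon$ with probability at least $9/10-o(1)$. Averaging over the instance proves the claim. ∎
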